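# Data splitting regularizes minimum norm interpolation in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging models fitted on disjoint parts of a sample saves computation. For interpolants of minimal Hilbert norm it is also known to act as a regularizer. We prove that this holds for every norm, although the interpolants are then nonlinear in the labels. For Gaussian linear regression with arbitrary covariance we give a dimension-free risk bound in which the bias is controlled by the modulus of smoothness of the norm. No benign overfitting condition is needed. Under a mild overparameterization assumption, and up to logarithms, splitting attains the rate of norm-constrained least squares for every 2-smooth norm. It attains $n^{-p/(p+2)}$ for every $p$-smooth norm, hence $n^{-1/3}$ for every norm, and these exponents are sharp. We also find the exact finite-sample law of the local estimators: after a slight randomization of the local sample size, Gordon's Gaussian comparison becomes an equality in distribution. For basis pursuit with an $s$-sparse signal and noise variance $\tau^2$, the best split has worst-case risk $(1+o(1))\tau^2\sqrt{8s/n}$, against $\tau^2/\log(d/n)$ on one machine.

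## 1 Introduction

A simple way to learn from $n$ observations is to cut them into $M$ parts, fit one model per part and average the fits. This takes one round of communication. For suitably regularized kernel methods it loses nothing in rate as long as $M$ is not too large [ZDW15].

Mücke, Reiss, Rungenhagen and Klein [MRRK21] pointed out that for overparameterized models splitting can improve accuracy. They average local interpolants of minimal Hilbert norm. Their risk bound has a bias term of order $\sqrt{M/n}$ and a variance term that decreases in $M$, so $M$ serves as a regularization parameter. Precise asymptotics for such averages, and their relation to ridge regression, were obtained in [LJB20, PDK23, DPK23].

The motivation for this question comes from interpolating neural networks, which Hilbert norms describe only in the kernel regime. Other optimizers and parametrizations select the interpolant of minimal $\ell_p$ or $\ell_1$ norm [GLSS18, WGL+20]. On one machine these interpolants have been studied intensively [KZSS21, CLG22, DRSY22, KB26, KP26, BS26, ALSS26]. They are consistent only when the norm and the covariance fit together in a special way. Even then the rate can be logarithmic, as it is for basis pursuit [WDY22].

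We ask whether data splitting regularizes interpolation in an arbitrary norm, and how well. A Hilbert norm interpolant is linear in the labels, so the noise has no effect on its mean. For other norms this fails, and the problem is to bound the part of the error that averaging cannot remove.

**Contributions.**

**1.** We prove a non-asymptotic risk bound for every norm and every Gaussian covariance. The bias is governed by the modulus of smoothness of the norm (Theorem 3.3).

**2.** We derive learning rates. For 2-smooth norms, splitting matches explicit regularization up to logarithms. For $p$-smooth norms the exponent is $p/(p+2)$, and it cannot be improved for any $p\in[1,2]$ (Corollaries 3.6 and 3.7, Theorem 3.12).

**3.** We identify the law of a local estimator exactly, for every convex penalty (Theorem 3.8). The result also covers penalized least squares.

**4.** For basis pursuit we find the optimal number of machines and the optimal risk, with constants (Theorem 3.11). Repeating the split gives the minimax rate without a tuning parameter when the dimension is large enough (Proposition 4.2).

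**Organization.** Section 2 fixes the model and Section 3 states the results. Section 4 treats efficiency, and Section 5 compares with earlier work. All proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$ and $\|\cdot\|_*$ for its dual. The constants $c,C>0$ may change from line to line. They are universal unless a subscript shows a dependence.

## 2 Setup

### 2.1 Linear Regression

**Assumption 2.1.** The observations are independent copies of $(x,y)$ with
$$y=\langle\beta^*,x\rangle+\varepsilon .$$
Here $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and $\varepsilon\sim\mathcal N(0,\tau^2)$ are independent, $\Sigma$ is invertible, and $\tau>0$.

This assumption holds throughout. The excess risk and the test risk are
$$\mathcal E(\beta)=|\Sigma^{1/2}(\beta-\beta^*)|^2,\qquad \mathcal R(\beta)=\tau^2+\mathcal E(\beta).$$
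We put $W=\mathbb E\|x\|_*$.

### 2.2 Distributed Minimum Norm Interpolation

Choose a local sample size $b\le\min\{n,d\}$ and form $M=\lfloor n/b\rfloor$ disjoint data sets $(X_m,Y_m)$ of size $b$. The local estimators and their average are
$$\hat\beta_m=\arg\min\{\|\beta\|:X_m\beta=Y_m\},\qquad \bar\beta_M=\frac1M\sum_{m=1}^M\hat\beta_m .$$
The minimizers are almost surely unique, by Theorem 3.8.

## 3 Main Results

### 3.1 A General Error Bound

The bound involves two quantities. The first depends only on the norm.

**Definition 3.1 (Modulus of smoothness).** For $u\ge0$ let
$$\rho(u)=\sup\Big\{\tfrac12\big(\|v+w\|+\|v-w\|\big)-1:\ \|v\|=1,\ \|w\|\le u\Big\}.$$
The norm is *$p$-smooth* with constant $C_\rho$ if $\rho(u)\le C_\rho u^p$ for all $u$.

Every norm is 1-smooth, since $\rho(u)\le u$. For $1\le p<\infty$, the $\ell_p$ and Schatten $p$-norms are $\min\{p,2\}$-smooth with dimension-free constants [BCL94].

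The second quantity counts how many pure noise labels a given norm budget can fit.

**Definition 3.2 (Effective dimension).** For $r>0$ let
$$N(r)=\frac12+\sum_{k\ge1}\mathbb P\big(\exists\beta:\ \|\beta\|\le r,\ \langle\beta,x_i\rangle=\varepsilon_i\text{ for all }i\le k\big).$$

**Theorem 3.3.** Let $r>0$ and $\kappa\ge1$ satisfy
$$N(r)\le(1-1/\kappa)\,b,\qquad N(2r)\ge(1+1/\kappa)\,b. \tag{3.1}$$
Let $\|\beta^*\|\le r/2$, $\delta\in(0,1/2]$ and $b\ge C\kappa^2\log(n/\delta)$. Then with probability at least $1-\delta$,
$$\mathcal E(\bar\beta_M)\le C\tau^2\left[\kappa^2\rho\Big(\frac{2\|\beta^*\|}{r}\Big)+\frac{\kappa\log(2/\delta)}{M}\right].$$

In (3.1), $r$ is roughly the norm one machine needs to fit its noise, and $1/\kappa$ measures the growth of $N$ at that scale. The first term is the bias. It is small when fitting the noise costs much more norm than fitting the signal. The second term is the variance. The local estimators themselves need not be consistent.

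Lemma A.1 gives $r\ge\tau\sqrt b/(4W)$. So for every norm the bias term is at most $C\kappa^2\tau\|\beta^*\|W\sqrt{M/n}$.

### 3.2 Learning Rates

To obtain rates we only require that noise can be interpolated at polynomial cost.

**Assumption 3.4 (Overparameterization).** For a constant $A\ge1$ we have $N(n^A\tau/W)\ge n/2$.

This holds whenever $2W\|\beta\|\le n^A|\Sigma^{1/2}\beta|$ on some subspace of dimension $2n$. Indeed, for $k\le n$ the interpolant of $k$ noise labels in that subspace with smallest $|\Sigma^{1/2}\beta|$ has $\mathbb E|\Sigma^{1/2}\beta|^2=\tau^2k/(2n-k-1)\le2\tau^2$, and Markov's inequality applies.

Some assumption of this kind is needed. Take the Euclidean norm, $\beta^*=0$ and $\Sigma=\operatorname{diag}(1,\eta,\eta^2,\dots)$ with $\eta\to0$. Each local interpolant then solves a square system in the limit. Its error is a Cauchy vector, which averaging does not reduce.

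Define the localized Gaussian width
$$w_a(\sigma)=\mathbb E\sup\{\langle x,\beta\rangle:\ \|\beta\|\le a,\ |\Sigma^{1/2}\beta|\le\sigma\}\ \le\ aW .$$

**Proposition 3.5.** Suppose Assumption 3.4 holds and $n\ge2$. Let $a>0$ and $0<\sigma\le\tau/4$, and suppose that $k=w_a(\sigma)^2/\sigma^2+\log^3n$ satisfies $C_Ak\le n$. Then there is a local sample size $b$ such that, for each $\beta^*$ with $\|\beta^*\|\le a$, with probability at least $1-n^{-A}$,
$$\mathcal E(\bar\beta_M)\le C_A\,\tau^2\log^2n\,\Big[\rho\Big(\frac{4\sigma}\tau\Big)+\frac kn\Big].$$

The next two corollaries hold in the same sense, for $n\ge C_A$.

**Corollary 3.6 (2-smooth norms).** Let the norm be 2-smooth. If $0<\sigma_n\le c_A\tau$ satisfies $\tau w_a(\sigma_n)\le\sqrt n\,\sigma_n^2$, then
$$\mathcal E(\bar\beta_M)\le C_{A,C_\rho}\Big(\sigma_n^2\log^2n+\frac{\tau^2\log^5n}{n}\Big).$$

Here $\sigma_n$ is the usual critical radius. Its square is the standard risk bound for least squares on the *pooled* sample, constrained to $\|\beta\|\le a$ [Wai19, Chapters 13–14]. For a 2-smooth norm, splitting can therefore replace explicit regularization, including when the rate is faster than $n^{-1/2}$.

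**Corollary 3.7 (All norms).** Let the norm be $p$-smooth with $1\le p\le2$. If $\gamma=aW/\tau$ satisfies $1\le\gamma\le c_A\sqrt n$, then
$$\mathcal E(\bar\beta_M)\le C_{A,C_\rho}\,\tau^2\Big(\frac{\gamma^2}n\Big)^{p/(p+2)}\log^2n .$$
In particular, the exponent $1/3$ holds for every norm.

### 3.3 The Exact Law of a Local Estimator

Let $g\in\mathbb R^d$ and $g_0\in\mathbb R$ be independent and standard Gaussian. For $t>0$ let $B_t$ be independent of the data, with $\mathbb P(B_t=b)=\pi_b(t)$, where
$$\pi_0(t)=\mathbb P(g_0\ge\sqrt t),\qquad \pi_b(t)=\frac{e^{-t/2}(t/2)^{(b-1)/2}}{2\,\Gamma((b+1)/2)}\quad(b\ge1).$$
These weights sum to one, and $B_t=t+O_{\mathbb P}(\sqrt t)$ for large $t$. Put
$$c_t(\beta)=\sqrt{t\,\mathcal R(\beta)}-\langle g,\Sigma^{1/2}(\beta-\beta^*)\rangle-\tau g_0 .$$

**Theorem 3.8.** Let $f:\mathbb R^d\to\mathbb R$ be convex with a unique minimizer, and let $(X,Y)$ consist of $B_t$ observations.

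(i) Giving an infeasible problem the value $\partial$, we have
$$\arg\min\{f(\beta):X\beta=Y\}\ \overset{d}{=}\ \arg\min\{f(\beta):c_t(\beta)\le0\}=:\tilde\beta_t .$$

(ii) If $\phi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing with $\phi(0)=0$, then
$$\arg\min_\beta\big\{f(\beta)+\phi(|X\beta-Y|)\big\}\ \overset{d}{=}\ \arg\min_\beta\big\{f(\beta)+\phi(c_t(\beta)_+)\big\}.$$

All these minimizers are almost surely unique.

We call the problem defining $\tilde\beta_t$ the *auxiliary problem*. Suppose that $|g|^2>t$ and that the unconstrained minimizer of $f$ is infeasible for it. Then Slater's condition holds and the constraint is active. The optimality conditions give a $\lambda>0$ with
$$\tilde\beta_t=\arg\min_\beta\Big\{\tfrac12\big|\Sigma^{1/2}(\beta-\beta^*)-\omega g\big|^2+\lambda f(\beta)\Big\},\qquad\omega^2=\mathcal R(\tilde\beta_t)/t. \tag{3.2}$$
So with local sample sizes drawn from the law of $B_t$, the average of the interpolants is distributed as an average of explicitly regularized denoisers. For a fixed sample size we use the following consequence.

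**Corollary 3.9.** Let $\hat\beta$ minimize $f$ among the interpolants of $b\ge1$ observations. For every Borel set $E\subset\mathbb R^d\cup\{\partial\}$,
$$\mathbb P(\hat\beta\in E)\le4\sqrt b\ \mathbb P(\tilde\beta_b\in E).$$

### 3.4 Sparse Regression

**Assumption 3.10.** The norm is $\ell_1$ and $\Sigma=I_d$. For a constant $A>1$ and as $n\to\infty$,
$$n^{1+1/A}\le d\le n^A,\qquad s\to\infty,\qquad s\le n^{1-1/A}.$$

Let $\mathcal S$ be the set of $s$-sparse vectors with entries at most $n\tau$ in absolute value. Put $\mathcal E^*(b)=\sup_{\beta^*\in\mathcal S}\mathbb E\,\mathcal E(\bar\beta_M)$.

**Theorem 3.11.** Under Assumption 3.10, uniformly in $\sqrt{sn}/100\le b\le n$,
$$\mathcal E^*(b)=(1+o(1))\,\tau^2\Big[\frac{2s\log(d/b)}b+\frac1{M\log(d/b)}\Big]. \tag{3.3}$$
Moreover,
$$\min_{1\le b\le n}\mathcal E^*(b)=(1+o(1))\,\tau^2\sqrt{8s/n}.$$
This value is attained with $M_{\rm opt}\sim\sqrt{n/(2s)}\big/\log\big(d/\sqrt{sn}\big)$ machines.

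To leading order, the optimal risk does not depend on the dimension.

### 3.5 Lower Bound

**Theorem 3.12.** Let $1\le p\le2$ and $1/p+1/q=1$. Take the $\ell_p$ norm, $d=n^2$, $\tau=1$ and $\Sigma=\operatorname{diag}(j^{-2/q})_{j\le d}$, with $n$ large. For every $1\le b\le n$,
$$\sup_{\|\beta^*\|_p\le3}\mathbb E\,\mathcal E(\bar\beta_M)\ge n^{-p/(p+2)}(\log n)^{-C_p}.$$

In this model $W\le C_p\sqrt{\log n}$ and $\|\beta\|_p\le d\,|\Sigma^{1/2}\beta|$. Hence Assumption 3.4 holds for every $A\ge3$ and Corollary 3.7 applies. By the moment bound in Appendix A.4 it also applies in expectation. The exponent $p/(p+2)$ is therefore exact.

Constrained least squares attains the exponent $1/2$ for every norm. Among the $\ell_p$ norms with $p\le2$, one split matches it only for $p=2$.

## 4 Remarks about efficiency

### 4.1 Linear gain for basis pursuit

As in [MRRK21], we compare with the single machine interpolant through a ratio of risks. For $b=n$, (3.3) gives $(1+o(1))\tau^2/\log(d/n)$, in agreement with [WDY22].

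**Corollary 4.1.** Under Assumption 3.10,
$$\frac{\mathcal E^*(n)}{\min_b\mathcal E^*(b)}\sim\frac{\sqrt{n/(8s)}}{\log(d/n)}\asymp M_{\rm opt}.$$

### 4.2 Repeated splitting

One split needs many machines to reduce the variance, and this inflates the bias. Repeating the split avoids the conflict. The mechanism resembles stability selection [MB10], in that different subsamples rarely share a false positive.

**Proposition 4.2.** Suppose Assumption 3.10 holds. Fix $M\ge2$ and $b=\lfloor n/M\rfloor$. Let $\check\beta$ be the average of $\bar\beta_M$ over $n$ independent, uniformly random splits of the same sample. Then
$$\sup_{\beta^*\in\mathcal S}\mathbb E\,\mathcal E(\check\beta)\le(2M+o(1))\,\frac{\tau^2s\log(d/n)}n+\tau^2\Big(\frac nd\Big)^{\frac{M-1}{M+1}-o(1)}.$$

If $d\ge n^{2+\eta}$ for a fixed $\eta>0$, the second term is negligible for a large enough constant $M$. If $d\ge n^{4+\eta}$, then $M=2$ suffices. In these cases $\check\beta$ attains the minimax rate $\tau^2s\log(d/s)/n$ [RWY11]. It is built only from exact interpolants and uses neither $s$ nor $\tau$.

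## 5 Discussion

**Comparison to the Hilbert space case.** The setting of [MRRK21] allows subgaussian designs with independent components, which is more general than ours. For polynomially decaying spectra, their bound has the form $\sqrt{M/n}+1/M$ and leads to the exponent $1/3$. Our results identify this trade-off as the worst case over all norms, attained by $\ell_1$. For the Euclidean norm with eigenvalues $j^{-\alpha}$, $\alpha>1$, and $d\ge2n$, Corollary 3.6 gives the familiar ridge rate $n^{-\alpha/(\alpha+1)}$ up to logarithms.

**Comparison to bagging of nonlinear estimators.** The closest work on averages is [KPD+24]. It gives the limiting risk of subsample averages of regularized M-estimators, including the Lasso, and discusses the interpolating limit. It concerns separable penalties, isotropic designs and proportional dimensions. Theorem 3.3 has none of these restrictions and gives convergence rates.

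**Comparison to single machine interpolation.** The bounds for general norms in [KZSS21, CLG22] control the whole error of one interpolant, which may stay at the noise level or above. In [KB26] the bias of one interpolant is bounded for 2-uniformly convex norms. Our bias bound needs no uniform convexity.

**Comparison to Gaussian min-max theorems.** The auxiliary problem is a version of Gordon's [Gor88]. The convex Gaussian min-max theorem [TOH15] compares tail probabilities of optimal values, and it locates a minimizer only through a gap in the objective. Theorem 3.8 is an equality of laws for the minimizers themselves. Its proof combines two classical formulas of conic integral geometry, which were used to locate phase transitions in [ALMT14, MT14]. We are not aware of an earlier statement of the identity. For the Euclidean norm, a random sample size was used to obtain exact formulas in [DLM20], with a determinantal design in place of independent observations.

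**Limitations.** The proofs rely on Gaussian rotation invariance, so they do not cover nonlinear feature maps. The local sample size in Proposition 3.5 depends on the model, and we do not analyze a data-driven choice.

## A Proofs of Sections 3 and 4

We pass to the coordinates $\theta=\Sigma^{1/2}\beta/\tau$ and write $\|\theta\|$ for the norm of the corresponding $\beta$. A local data set becomes $Y=X\theta^*+e$, with $X$ and $e$ standard Gaussian. The local error $h=\hat\theta-\theta^*$ solves $Xh=e$, and its excess risk is $\tau^2|h|^2$.

Put $Q(h)=\sqrt{1+|h|^2}$ and $\bar g=(g,g_0)$. The auxiliary constraint reads
$$\langle g,h\rangle+g_0\ge\sqrt t\,Q(h). \tag{A.1}$$
We begin with Section 3.3, since the other proofs use it.

### A.1 Proofs of Section 3.3

Let $K\subset\mathbb R^{d+1}$ be a closed convex cone that is not a subspace, and let $\Pi_K$ be the projection onto $K$. Its conic intrinsic volumes $v_0,v_1,\dots$ are nonnegative, sum to one and vanish beyond index $d+1$. Let $G$ be a standard Gaussian $b\times(d+1)$ matrix, with $b\ge0$. The Crofton formula [ALMT14, Section 5] and the Gaussian Steiner formula [MT14, Section 3] state that
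$$\mathbb P(K\cap\ker G\ne\{0\})=2(v_{b+1}+v_{b+3}+\cdots), \tag{A.2}$$
$$\mathbb P(|\Pi_K\bar g|^2\ge t)=\sum_kv_k\,\mathbb P(\chi_k^2\ge t). \tag{A.3}$$
We also use the identity $|\Pi_K\bar g|=\max\{\langle\bar g,z\rangle:z\in K,\ |z|\le1\}$.

**Proof of Theorem 3.8.**

*Step 1: hitting probabilities.* For $k\ge2$, $\pi_{k-1}(t)$ is the density of $\chi_k^2$ at $t$. Integration by parts gives
$$\mathbb P(\chi_k^2\ge t)=\mathbb P(\chi_{k-2}^2\ge t)+2\pi_{k-1}(t).$$
Also $\mathbb P(\chi_1^2\ge t)=2\pi_0(t)$. Therefore
$$\mathbb P(\chi_k^2\ge t)=2\big(\pi_{k-1}(t)+\pi_{k-3}(t)+\cdots\big). \tag{A.4}$$
Letting $k\to\infty$ along each parity shows that the weights sum to one.

Let $D\subset\mathbb R^d$ be nonempty, compact and convex, and put $K=\{u(h,1):h\in D,\ u\ge0\}$. Some $h\in D$ solves $Xh=e$ exactly when $K$ meets $\ker[X,-e]$ nontrivially. Some $h\in D$ satisfies (A.1) exactly when $|\Pi_K\bar g|^2\ge t$. By (A.2)–(A.4),
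$$\sum_{b\ge0}\pi_b(t)\cdot2(v_{b+1}+v_{b+3}+\cdots)=\sum_kv_k\,\mathbb P(\chi_k^2\ge t).$$
So the two feasible sets in (i) meet each compact convex set with the same probability.

*Step 2: optimal values in (i).* Apply Step 1 to sublevel sets. It shows that the two optimal values in (i) have the same law, for every convex $f$ with bounded sublevel sets.

*Step 3: optimal values in (ii).* The change of coordinates replaces $\phi$ by $\phi(\tau\,\cdot)$, which we again call $\phi$. Add $k$ independent covariates with covariance $I_k/k$ and true coefficients zero. Call their coefficient vector $\xi$ and their design matrix $Z$. Apply Step 2 to the penalty $f(\theta)+\phi(|\xi|)$ and let $k\to\infty$.

Given $B_t$, we have $ZZ^T\to I$. So the smallest $|\xi|$ that completes $\theta$ to an interpolant is $(1+o_{\mathbb P}(1))|X\theta-Y|$, uniformly in $\theta$.

For the auxiliary problem, let $g'\in\mathbb R^k$ be the new part of $g$. Put $\gamma_k=|g'|/\sqrt k\to1$ and $c=\sqrt t\,Q(h)-\langle g,h\rangle-g_0$. The smallest feasible $|\xi|$ lies between $c_+/\gamma_k$ and $c_+/(\gamma_k-\sqrt{t/k})$.

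Since $f$ has bounded sublevel sets, both optimal values converge in probability to those in (ii). These therefore have the same law.

*Step 4: minimizers.* A convex $f$ with a unique minimizer has bounded sublevel sets. Each of the four problems minimizes $H=f+I$, where $I\ge0$ is random, convex and lower semicontinuous. In (i), $I$ is zero on the feasible set and infinite elsewhere.

On the right-hand sides the minimizer is unique. Otherwise $H$ is minimal on a segment, and $f$ and $I$ are both affine there. This forces $c_t\le0$ on the segment: in (i) by feasibility, and in (ii) because $\phi\circ c_t$ is strictly convex where $c_t>0$. As $c_t$ is strictly convex, $c_t<0$ at the inner points of the segment. All these points are then local, hence global, minimizers of $f$, a contradiction.

Now let $\psi\ge0$ be convex and let $r\in\mathbb R$. Put $m(u)=\min\{r,\min(H+u\psi)\}$. By Steps 2 and 3, $\mathbb E\,m(u)$ is the same on both sides for all $u\ge0$. We have
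$$0\le\frac{m(u)-m(0)}u\le\max_{\{f\le r\}}\psi .$$
By compactness, as $u\downarrow0$ this quotient converges to
$$\mathbf 1\{\min H<r\}\,\min_{\arg\min H}\psi. \tag{A.5}$$
By dominated convergence, (A.5) has the same expectation on both sides. This extends to every finite convex $\psi$, because $(\psi+C)_+=\psi+C$ on $\{f\le r\}$ for large $C$.

Take $\psi(\theta)=\theta_j$ and $\psi(\theta)=-\theta_j$, and add. Uniqueness on the right shows that on the left the set of minimizers almost surely has width zero in each coordinate. So it is a point. Finally, differences of convex functions are dense in the continuous functions on $\{f\le r\}$, and $r$ is arbitrary. The laws of the minimizers therefore agree. ∎

**Proof of Corollary 3.9.** Stirling's bound $\Gamma(u+\frac12)\le\sqrt{2\pi}(u/e)^u$ gives $\pi_b(b)\ge1/(2\sqrt{\pi b})$. In Theorem 3.8(i) with $t=b$, keep only the term $B_t=b$. ∎

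From now on the auxiliary problem is taken with $t=b$.

### A.2 Proofs of Section 3.1

Let $K_r=\{u(h,1):\|h\|\le r,\ u\ge0\}$ and $Z_r=|\Pi_{K_r}\bar g|$. This is a 1-Lipschitz function of $\bar g$, so $\operatorname{Var}Z_r\le1$.

**Lemma A.1.** We have $N(r)=\mathbb EZ_r^2$. Moreover,
$$\sqrt{N(a\tau/\sigma)}\le w_a(\sigma)/\sigma+2,\qquad\sqrt{N(r)}\le rW/\tau+2.$$

*Proof.* Formula (A.2) with $b=0$ gives $v_1+v_3+\dots=1/2$. Summing (A.2) over $b\ge1$ then gives $N(r)=\sum_kkv_k$, which equals $\mathbb EZ_r^2$ by (A.3). Next,
$$Z_r\le|g_0|+\sup\{\langle g,\theta\rangle:\|\theta\|\le r,\ |\theta|\le1\}.$$
For $r=a\tau/\sigma$ the supremum has mean $w_a(\sigma)/\sigma$, by scaling. Now use $\sqrt{N(r)}\le\mathbb EZ_r+1$ and $w_a(\sigma)\le aW$. ∎

For one machine define $[y]=\min\{\|\theta\|:X\theta=y\}$, a norm on $\mathbb R^b$. Put $F=[e]$ and $a=\|\theta^*\|$. Almost surely $[\cdot]$ is differentiable at $e$. Its gradient $\alpha$ there is odd in $e$ and satisfies
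$$\langle\alpha,e\rangle=F,\qquad|\langle\alpha,y\rangle|\le[y]\quad\text{for all }y. \tag{A.6}$$

The first step gives rough estimates for one machine.

**Lemma A.2.** Under the assumptions of Theorem 3.3, let $|v|=1$ and $\eta=\delta/(2n^2)$. With probability at least $1-\eta$,
$$r\le F\le2r,\qquad[Xv]\le32\kappa r,\qquad|h|^2\le32\kappa.$$

*Proof.* By (3.1), Lemma A.1 and Gaussian concentration, the following hold with probability at least $1-Ce^{-cb/\kappa^2}$:
$$Z_r\le\Big(1-\frac1{4\kappa}\Big)\sqrt b,\qquad Z_{2r}\ge\Big(1+\frac1{4\kappa}\Big)\sqrt b,\qquad\max\{|g_0|,|\langle g,v\rangle|\}\le\frac{\sqrt b}{32\kappa}.$$
On this event we examine the auxiliary problem for three signals.

*Signal $0$.* No $h$ with $\|h\|\le r$ satisfies (A.1). Some $h_1$ with $\|h_1\|\le2r$ satisfies it with the extra factor $1+1/(4\kappa)$ on the right. So the minimal norm lies in $[r,2r]$.

*Signal $v/(8\kappa)$.* We have $Q(h_1-v/(8\kappa))\le(1+1/(8\kappa))Q(h_1)$. Hence $h_1-v/(8\kappa)$ satisfies (A.1). So $\theta=h_1$ is feasible, and the minimal norm is at most $2r$.

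*Signal $\theta^*$.* The point $\theta^*+h_1$ is feasible, so the error $\tilde h$ of the minimizer has $\|\tilde h\|\le2r+2a\le3r$. Thus $(\tilde h,3)\in K_r$. With $Q=Q(\tilde h)$,
$$\Big(1-\frac1{16\kappa}\Big)\sqrt b\,Q\le\langle g,\tilde h\rangle+3g_0\le\Big(1-\frac1{4\kappa}\Big)\sqrt b\,\sqrt{Q^2+8}.$$
Since $\sqrt{Q^2+8}\le Q+4/Q$, this gives $Q^2\le64\kappa/3$.

Corollary 3.9 transfers the three conclusions to the actual interpolants. The total failure probability is at most $C\sqrt b\,e^{-cb/\kappa^2}\le\eta$. Finally,
$$[Xv]\le8\kappa\big([e+Xv/(8\kappa)]+[e]\big)\le32\kappa r.\qquad∎$$

The next lemma is deterministic. It shows that the local error is an almost minimal interpolant of the noise.

**Lemma A.3.** If $F\ge r\ge2a$, then $\|h\|\le F\,(1+7\rho(2a/r))$.

*Proof.* Put $D(\theta)=\|\theta\|-\langle\alpha,X\theta\rangle$, which is nonnegative by (A.6). The definition of $\rho$ bounds $D(\theta+w)+D(\theta-w)$, and hence each summand:
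$$D(\theta\pm w)\le2D(\theta)+2\|\theta\|\,\rho(\|w\|/\|\theta\|). \tag{A.7}$$
Let $h_0$ be a minimal interpolant of $e$. Then $D(h_0)=0$, so $D(h_0+\theta^*)\le2F\rho(a/F)$. The vector $\hat\theta$ has the same image under $X$ as $h_0+\theta^*$, and its norm is no larger. Therefore $D(\hat\theta)\le2F\rho(a/F)$.

Also $F/2\le F-a\le\|\hat\theta\|\le F+a\le3F/2$. Applying (A.7) once more,
$$\|h\|-F=D(\hat\theta-\theta^*)\le4F\rho(a/F)+3F\rho(2a/F).\qquad∎$$

It remains to show that an almost minimal interpolant of the noise has almost zero mean. If it leaned in a direction $v$, a small rotation of the data would lower the average cost of interpolating the noise. Rotation invariance rules this out.

**Proof of Theorem 3.3.** Put $\xi=h\,\mathbf 1\{|h|^2\le32\kappa\}$ and $\bar\rho=\rho(2a/r)\le1$.

*Bias.* Fix $v$ with $|v|=1$ and an angle $0<\vartheta\le c/\kappa$. Let $X'$ agree with $X$ on $v^\perp$, and set
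$$X'v=\cos\vartheta\,Xv+\sin\vartheta\,e,\qquad e'=-\sin\vartheta\,Xv+\cos\vartheta\,e.$$
Then $(X',e')$ has the same law as $(X,e)$. Define $F'$ and $\alpha'$ from $(X',e')$, and put $\zeta=\langle\alpha',X'v\rangle/F'$. Since $\alpha'$ is odd in $e'$, the law of $\zeta$ is symmetric.

Write $h_v=\langle h,v\rangle$. From $Xh=e$ we obtain
$$X'h=(\cos\vartheta+h_v\sin\vartheta)\,e'+\big(\sin\vartheta+(1-\cos\vartheta)h_v\big)X'v.$$
Pairing with $\alpha'$ and using (A.6) gives
$$\frac{\|h\|}{F'}\ge\cos\vartheta+(h_v+\zeta)\sin\vartheta+(1-\cos\vartheta)\,h_v\zeta. \tag{A.8}$$

Suppose the conclusion of Lemma A.2 holds for both data sets. This has probability at least $1-2\eta$. Then $|h_v|,|\zeta|\le32\kappa$. For small $c$, the logarithm of the right side of (A.8) is at least $\vartheta(h_v+\zeta)-C\kappa^2\vartheta^2$. With Lemma A.3 we get
$$\vartheta(h_v+\zeta)\le7\bar\rho+\log(F/r)-\log(F'/r)+C\kappa^2\vartheta^2. \tag{A.9}$$

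In (A.9), replace $h$ by $\xi$, replace $\zeta$ by $\zeta\,\mathbf 1\{|\zeta|\le32\kappa\}$, and clip both logarithms to $[0,\log2]$. Nothing changes on the good event. Off it, all terms are bounded by a universal constant.

Now take expectations. The two logarithms cancel, and the truncated $\zeta$ has mean zero. Thus
$$\vartheta\,\langle\mathbb E\xi,v\rangle\le7\bar\rho+C\eta+C\kappa^2\vartheta^2.$$
Choose $\vartheta=c\sqrt{(\bar\rho+\eta)/2}\,/\kappa$ and take the supremum over $v$. Since $\kappa^2\eta\le1/n$,
$$|\mathbb E\xi|^2\le C\kappa^2\bar\rho+C/n.$$

*Variance.* With probability at least $1-M\eta\ge1-\delta/2$, we have $h_m=\xi_m$ on all machines. The $\xi_m$ are independent and bounded by $\sqrt{32\kappa}$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$\Big|\frac1M\sum_m\xi_m-\mathbb E\xi\Big|\le\sqrt{\frac{32\kappa}M}\Big(1+\sqrt{2\log(2/\delta)}\Big).$$
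The two bounds together prove the theorem. ∎

### A.3 Proofs of Section 3.2

**Proof of Proposition 3.5.** Put $R=a\tau/\sigma$, $J=\lceil A\log_2n\rceil$, $\kappa=8J$ and $b_0=C_A'k$. By Lemma A.1, a large enough $C_A'$ ensures that
$$b_0\ge\max\{9,\ N(R),\ C\kappa^2\log n^{1+A}\}.$$
The hypothesis $C_Ak\le n$ gives $2b_0\le n/2$.

Let $r_j=2^j\tau/W$. Then $N(r_0)\le9\le b_0$ and $N(r_J)\ge2b_0$. So for some $j<J$, the interval $[N(r_j),N(2r_j)]$ contains a subinterval of $[b_0,2b_0]$ of length $b_0/J$. Choose an integer $b$ in the middle half of this subinterval. Then (3.1) holds with $r=r_j$.

Since $N(2r)>b\ge N(R)$, we have $r>R/2$, so $a/r\le2\sigma/\tau\le1/2$. Apply Theorem 3.3 with $\delta=n^{-A}$, and use $1/M\le4b_0/n$. ∎

**Proof of Corollaries 3.6 and 3.7.** For the first take $\sigma=\sigma_n$. For the second take $\sigma=\tau(\gamma^2/n)^{1/(p+2)}$ and use $w_a(\sigma)\le\gamma\tau$. ∎

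### A.4 Proofs of Section 3.4

In the remaining proofs, *with high probability* means outside an event of probability at most $n^{-D}$, where the constant $D$ is as large as needed. We put $\Lambda=C_D\sqrt{\log d}$, so that $\max_{0\le j\le d}|g_j|\le\Lambda$ with high probability. Corollary 3.9 preserves statements of this kind.

They also pass to first and second moments. In the models of Theorems 3.11 and 3.12, the norm is within a polynomial factor of the Euclidean norm. Hence $|h|\le n^{O(1)}(|\theta^*|+|X^\dagger e|)$. Moreover, $|X^\dagger e|^2$ has the law of a ratio $\chi_b^2/\chi^2_{d-b+1}$ of independent variables. So $\mathbb E|h|^4\le n^{O(1)}$.

By independence of the machines,
$$\tau^{-2}\,\mathbb E\,\mathcal E(\bar\beta_M)=\Big(1-\frac1M\Big)|\mathbb Eh|^2+\frac{\mathbb E|h|^2}M\ \ge\ \max\Big\{|\mathbb Eh|^2,\frac{\mathbb E|h|^2}M\Big\}. \tag{A.10}$$

We first prove a lower bound on the bias that is valid for all local sample sizes. It rests on a count of degrees of freedom, as for the Lasso in [ZHT07].

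**Lemma A.4.** Let $1\le p\le2$ and $\|\theta\|^p=\sum_jj^{p-1}|\theta_j|^p$. Let $1\le s\le b\le d/5$ and $\mu=1/(2\sqrt b)$. There is a set $S\subset\{1,\dots,5b\}$ of size $s$ such that, for $\theta^*=\mu\mathbf 1_S$,
$$|\mathbb Eh|^2\ge\frac s{16b}.$$

*Proof.* Let $X_j$ be the $j$-th column of $X$. We claim that for almost every $X$ the map $Y\mapsto\hat\theta$ is Lipschitz. We also claim that the derivatives $P_j(X,Y)$ of $\hat\theta_j$ in the directions $X_j$ satisfy, for almost every $Y$,
$$0\le P_j\le1,\qquad\sum_jP_j=b.$$

For $p=1$, the convex hull of the $\pm X_j$ is almost surely a simplicial polytope. On the cone over a facet with index set $T$ we have $\hat\theta_T=X_T^{-1}Y$, and the other coordinates vanish. So $P_j=\mathbf 1\{j\in T\}$.

For $p>1$, optimality gives $\hat\theta_j=\varphi(\langle X_j,u\rangle)/j$ for some $u\in\mathbb R^b$, where $\varphi(z)=\operatorname{sgn}(z)|z|^{q-1}$ and $q\ge2$. The map $u\mapsto Y$ is the gradient of a strictly convex superlinear function, so it is a bijection. Its Jacobian is $X\Delta X^T$, with $\Delta$ diagonal and nonnegative. For $u\ne0$, at most $b-1$ diagonal entries of $\Delta$ vanish, so the Jacobian is invertible. Thus $\hat\theta$ is homogeneous of degree one and $C^1$ away from $Y=0$. The $P_j$ are the diagonal entries of the rank $b$ orthogonal projection $\Delta^{1/2}X^T(X\Delta X^T)^{-1}X\Delta^{1/2}$. This proves both claims.

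Fix $S'\subset\{1,\dots,5b\}$ of size $s-1$ and an index $j\notin S'$. Write $\mathbb E_z$ for expectation under the signal equal to $\mu$ on $S'$, to $z$ at $j$, and to zero elsewhere. Changing the sign of $X_j$ shows that $\mathbb E_0\hat\theta_j=0$. For $0\le z\le\mu$, Pinsker's inequality bounds the total variation distance between the data under $z$ and under $0$ by $z\sqrt b/2\le1/4$. Therefore
$$\mathbb E_\mu\hat\theta_j=\int_0^\mu\mathbb E_zP_j\,dz\le\mu\big(\mathbb E_0P_j+\tfrac14\big).$$
There are at least $4b$ choices of $j\le5b$ outside $S'$. On average over them, the right side is at most $\mu/2$. Averaging also over $S'$ yields a set $S$ with $\sum_{j\in S}\mathbb Eh_j\le-s\mu/2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 3.11.** Let $\sqrt{sn}/100\le b\le n$ and $L=\log(d/b)$. Then $L\asymp\log n$, and $s/b$ is polynomially small in $n$. Let $S$ be a set of size $s$ that contains the support of $\theta^*$.

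*The auxiliary problem.* In this step $h$ denotes the error of the auxiliary minimizer. With high probability $|g|^2>b$, and for all $h'$,
$$|\langle g_S,h'_S\rangle+g_0|\le\Lambda\sqrt{s+1}\,Q(h')=o(\sqrt b)\,Q(h'). \tag{A.11}$$
So $\theta=0$ is infeasible and (3.2) applies. The minimizer is obtained by soft thresholding $\theta^*+\omega g$ at some level $\omega\ell$, where $b\omega^2=1+|h|^2$. Define the nonincreasing functions
$$U(\ell)=\sum_{j\notin S}|g_j|(|g_j|-\ell)_+,\qquad V(\ell)=\sum_{j\notin S}(|g_j|-\ell)_+^2.$$
The active constraint reads $\langle g,h\rangle+g_0=b\omega$. With (A.11) it gives $U(\ell)=(1+o(1))b$.

For deterministic $l\to\infty$ we have
$$\mathbb EU(l)=(d-s)\,\mathbb P(|g_1|>l),\qquad\mathbb EV(l)\sim2\,\mathbb EU(l)/l^2.$$
Fix a small $\eta>0$ and define $l_\mp$ by $\mathbb EU(l_\mp)=(1\pm\eta)b$. Then $l_\pm^2\sim2L$. Apply Bernstein's inequality to the summands truncated at $\Lambda^2$. It shows that, with high probability, $U(l_\pm)$ and $V(l_\pm)$ are within a factor $1+o(1)$ of their means. By monotonicity, $l_-\le\ell\le l_+$. Letting $\eta\to0$ slowly gives
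$$\ell^2\sim2L,\qquad V(\ell)\sim b/L.$$

For all $j$ we have $|h_j-\omega g_j|\le\omega\ell$. Since $s\to\infty$, with high probability $|g_S|\le\sqrt s+\Lambda=o(\ell\sqrt s)$. So $|h_S|^2\le(2+o(1))\omega^2sL$, while $|h_{S^c}|^2=\omega^2V(\ell)$. Inserting these into $b\omega^2=1+|h|^2$ gives $b\omega^2\to1$. Consequently
$$|h|^2\sim\frac1L,\qquad|h_S|^2\le(2+o(1))\frac{sL}b,\qquad\max_{j\notin S}|h_j|\le\frac{2\Lambda}{\sqrt b}. \tag{A.12}$$
If $\theta^*=\mathbf 1_S$, then $h_j=\omega(g_j-\ell)$ on $S$, and
$$-\frac1{\sqrt s}\sum_{j\in S}h_j\sim\sqrt{2sL/b}. \tag{A.13}$$

*The actual interpolants.* By Corollary 3.9, (A.12) and (A.13) hold with high probability for the local errors. By sign symmetry, $\mathbb Eh_j=0$ for $j\notin S$. So $\mathbb E|h|^2\sim1/L$ and $|\mathbb Eh|^2\le(2+o(1))sL/b$, with asymptotic equality for $\theta^*=\mathbf 1_S$. Since $sL/b=o(1/L)$, (A.10) gives (3.3).

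*Optimization.* As $1/M\ge b/n$, the bracket in (3.3) is at least $\sqrt{8s/n}$. Equality holds asymptotically when $b/L\sim\sqrt{2sn}$, which gives $M_{\rm opt}$. For $b<\sqrt{sn}/100$, use Lemma A.4 with $p=1$ and sparsity $\min\{s,b\}$. It gives $\mathcal E^*(b)\ge\tau^2\min\{6\sqrt{s/n},1/16\}$, so these values of $b$ are worse. ∎

### A.5 Proofs of Section 3.5

**Proof of Theorem 3.12.** In the coordinates $\theta$, the norm is the one in Lemma A.4.

*Case $b\le n^{2/(p+2)}$.* Apply Lemma A.4 with $s=\lceil b^{1-p/2}\rceil$. The signal satisfies $\|\theta^*\|^p\le s(5b)^{p-1}\mu^p\le5/2$. By (A.10) the risk is at least
$$b^{-p/2}/16\ge n^{-p/(p+2)}/16.$$

*Case $b>n^{2/(p+2)}$.* Here $b\ge\sqrt n$. Take $\theta^*=0$. By (A.10) and $1/M\ge b/n$, it suffices to show that $|h|\ge(\log n)^{-C_p}$ with high probability.

In the auxiliary problem, (A.1) gives $\langle g,h\rangle\ge\sqrt b/2$ with high probability. Therefore
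$$\sum_j|h_j|\ge\frac{\sqrt b}{2\Lambda}. \tag{A.14}$$
For $p=1$, transfer (A.14) by Corollary 3.9. The actual interpolant has at most $b$ nonzero entries, so $|h|\ge1/(2\Lambda)$.

For $p>1$ we stay in the auxiliary problem. By (3.2), applied to $f=\|\cdot\|^p/p$,
$$h_j+\lambda(j|h_j|)^{p-1}\operatorname{sgn}h_j=\omega g_j,\qquad\omega\ge b^{-1/2}.$$
We may assume that $|h|\le1/6$. With high probability, at least $b/8$ indices $i\le b$ have $g_i\ge1$. One of them satisfies $0<h_i\le\sqrt{8/b}\,|h|\le\omega/2$, and then $\lambda(ih_i)^{p-1}\ge\omega/2$. On the other hand, $\lambda(j|h_j|)^{p-1}\le\omega\Lambda$ for every $j$. Hence
$$j|h_j|\le(2\Lambda)^{q-1}\,i\,h_i\le(2\Lambda)^{q-1}\sqrt{8b}\,|h|.$$
Divide by $j$, sum over $j\le d$ and compare with (A.14). This gives $|h|\ge(\log n)^{-C_p}$, and Corollary 3.9 transfers the bound to the actual interpolant. ∎

### A.6 Proofs of Section 4

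Corollary 4.1 follows directly from Theorem 3.11.

**Proof of Proposition 4.2.** Let $h,h'$ be the local errors on two independent, uniformly random index sets $I,I'$ of size $b$. Let $S$ and $L$ be as in the proof of Theorem 3.11. Use convexity on $S$ and expand the square on $S^c$. This gives
$$\tau^{-2}\,\mathbb E\,\mathcal E(\check\beta)\le\mathbb E|h_S|^2+\frac1n\mathbb E|h|^2+\sum_{j\notin S}\mathbb E|h_jh_j'|. \tag{A.15}$$
By (A.12), the first two terms sum to at most $(2M+o(1))\,s\log(d/n)/n$.

Fix $j\notin S$. Let $\alpha\in\mathbb R^I$ be the almost surely unique solution of the dual program without column $j$,
$$\max\big\{\langle\alpha,Y_I\rangle:\ |\langle\alpha,X_{I,k}\rangle|\le1\text{ for all }k\ne j\big\}.$$
Define $\alpha'$ from $I'$ in the same way. Both are independent of column $j$. If $|\langle\alpha,X_{I,j}\rangle|<1$, then $\alpha$ solves the full dual program, and complementary slackness gives $h_j=0$.

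Condition on $I,I',\alpha,\alpha'$. The variables $\langle\alpha,X_{I,j}\rangle$ and $\langle\alpha',X_{I',j}\rangle$ are then jointly Gaussian. We bound their variances and their correlation.

*Variances.* The $\epsilon$-net theorem [BEHW89] implies that, with high probability, $d-1$ independent points in $\mathbb R^b$ meet every halfspace of measure at least $C_Db\log d/d$. The columns $X_{I,k}$ with $k\ne j$ all miss $\{z:\langle\alpha,z\rangle>1\}$. Hence $|\alpha|^{-2}\ge(2-o(1))L$, and likewise for $\alpha'$.

*Correlation.* With high probability, $|I\cap I'|=(1/M+o(1))b$. By rotation invariance, each of $\alpha/|\alpha|$ and $\alpha'/|\alpha'|$ is uniform on its sphere, given $I$ and $I'$. So with high probability each carries a fraction $1/M+o(1)$ of its squared length on $I\cap I'$. By the Cauchy–Schwarz inequality, the correlation is at most $1/M+o(1)$ in absolute value.

If both Gaussian variables are at least one in absolute value, then their sum or their difference is at least two in absolute value. The Gaussian tail bound therefore gives
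$$\mathbb P(h_j\ne0,\ h_j'\ne0)\le(b/d)^{\frac{2M}{M+1}-o(1)}.$$
By (A.12), $|h_jh_j'|\le4\Lambda^2/b$ with high probability. The last sum in (A.15) is thus at most
$$\frac{4\Lambda^2d}{b}\,\Big(\frac bd\Big)^{\frac{2M}{M+1}-o(1)}=\Big(\frac nd\Big)^{\frac{M-1}{M+1}-o(1)}.\qquad∎$$
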